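# Boosted Kernel Ridge Regression: Exact Learning Curves and the Price of Overcoming Saturation

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosted kernel ridge regression (BKRR) refits residuals with a heavily regularized kernel ridge regression (KRR). It is widely expected that, if stopped at the right time, it matches optimally tuned KRR. We determine when this is true, for arbitrary bounded kernels and distributions. We first derive the generalization error of BKRR with its exact leading constant, in a sharp range of parameters and without assumptions on eigenvalues, eigenfunctions or regularity. For regression functions in the kernel's Hilbert space, it follows that every weak learner asymptotically comes within a factor 1.69 of tuned KRR. Outside that space the expectation is false. If the regularity is $r<1/2$ and tuned KRR has error $n^{-\alpha}$ with $2r<\alpha<1$, then the worst-case error of optimally stopped BKRR has exact order $n^{-\max\{2r,2\alpha-1\}}$. Every Lipschitz spectral algorithm that overcomes saturation suffers this polynomial loss.

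**Keywords:** learning theory, kernel ridge regression, boosting, learning curve, saturation

## 1. Introduction

Kernel ridge regression (KRR) learns from a sample $D=\{(x_i,y_i)\}_{i=1}^n$ by penalized least squares in a reproducing kernel Hilbert space (RKHS) $\mathcal H_K$. Its accuracy depends strongly on the regularization parameter. It also saturates: past a certain level, more regularity of the target no longer improves its rate (Li et al., 2023).

Lin et al. (2019) proposed to remove both defects by $L_2$-boosting (Bühlmann and Yu, 2003). Their boosted KRR (BKRR) starts from $f^{(0)}_{D,\lambda}=0$ and sets

$$
f^{(k)}_{D,\lambda}=f^{(k-1)}_{D,\lambda}+\arg\min_{f\in\mathcal H_K}\Big\{\frac1n\sum_{i=1}^n\big(y_i-f^{(k-1)}_{D,\lambda}(x_i)-f(x_i)\big)^2+\lambda\|f\|_K^2\Big\},
$$

so that $k=1$ is KRR. The intention is to fix a large $\lambda$ and tune only $k$. Their rate theorems still tie $\lambda$ to the unknown regularity. Their experiments suggest much more, since the best error over $k$ is almost constant in $\lambda$ once $\lambda$ is large. Their Remark 8 asks for which kernels and marginal distributions a large $\lambda$ suffices.

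We study the strongest form of this question. On each individual learning problem, is a well-stopped boosting of a weak KRR as accurate at new inputs as the best KRR?

Our first main result is a formula for the error of BKRR that holds for every bounded kernel and every distribution with square integrable outputs. It yields a positive answer when the regression function lies in $\mathcal H_K$, and it explains the observed independence of $\lambda$.

Our second main result is that the answer is negative at every lower level of regularity. We find the exact worst-case loss, which is a power of $n$, and show that it is caused by overcoming saturation. In particular, the dominance of gradient descent over ridge regression under sub-Gaussian designs (Wu et al., 2025) does not extend to arbitrary distributions.

The main tool is a dimension-free bound for the empirical resolvent acting on random functions that depend on few sample points at a time.

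## 2. Main Results

The sample is drawn independently from a distribution $\rho$ with $\mathbb Ey^2<\infty$, marginal $\rho_X$ and regression function $f_\rho$. Write $\xi=y-f_\rho(x)$ and $\sigma^2(x)=\mathbb E[\xi^2|x]$. Let $\|\cdot\|_\rho$ be the norm of $L^2_{\rho_X}$ and $\|\cdot\|_D$ its empirical version. The kernel is measurable, $\mathcal H_K$ is separable, and we normalize $K(x,x)\le1$. With $K_x=K(\cdot,x)$, put

$$
Lf=\int f(x)K_x\,d\rho_X,\qquad L_Df=\frac1n\sum_i f(x_i)K_{x_i}.
$$

The operator $L$ acts on both $L^2_{\rho_X}$ and $\mathcal H_K$. A function $\psi$ with $\psi(0)=1$ defines the spectral algorithm

$$
f_{D,\psi}=g(L_D)\frac1n\sum_iy_iK_{x_i},\qquad g(u)=\frac{1-\psi(u)}u.
$$

BKRR is the case $\psi_{\lambda,k}(u)=(1+u/\lambda)^{-k}$ (Lin et al., 2019, Lemmas 12 and 13). We write $g_{\lambda,k}$ for the corresponding $g$ and study

$$
\mathcal E(\lambda,k)=\mathbb E\|f^{(k)}_{D,\lambda}-f_\rho\|_\rho^2 .
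$$

### 2.1 Exact Learning Curves

Define the deterministic curve $\mathcal R=\mathcal B+\mathcal V$ by

$$
\mathcal B(\lambda,k)=\|\psi_{\lambda,k}(L)f_\rho\|_\rho^2,\qquad
\mathcal V(\lambda,k)=\frac1n\int\sigma^2(x)\|g_{\lambda,k}(L)K_x\|_\rho^2\,d\rho_X .
$$

For constant noise variance, $\mathcal V(\lambda,k)=\frac{\sigma^2}n\mathrm{Tr}[(I-\psi_{\lambda,k}(L))^2]$. We also need

$$
\mathcal N_2(\mu)=\mathrm{Tr}[L^2(L+\mu)^{-2}],\qquad
\varepsilon(\mu)=\frac1n\operatorname*{ess\,sup}_x\,\langle (L+\mu)^{-1}K_x,K_x\rangle_K\le\frac1{n\mu}.
$$

The number $\varepsilon(\mu)$ is the maximal leverage of one observation.

**Theorem 1** *There are absolute constants $c_0,C>0$ with the following property. Let $\lambda>0$, $k\ge1$, $\mu=\lambda/k$ and $\varepsilon=\varepsilon(\mu)$. If*

$$
\varepsilon\log\Big(2+\frac1{n\mu}\Big)\le c_0, \tag{1}
$$

*then*

$$
\Big|\sqrt{\mathcal E(\lambda,k)}-\sqrt{\mathcal R(\lambda,k)}\Big|^2\le C\varepsilon\,\mathcal R(\mu,1). \tag{2}
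$$

*If $f_\rho\in\mathcal H_K$, the right-hand side may be replaced by*

$$
C\Big(\varepsilon\mathcal V(\mu,1)+\varepsilon^2\mathcal B(\mu,1)+\|\mu(L+\mu)^{-1}f_\rho\|_K^2\,\frac{\mathcal N_2(\mu)}n\Big). \tag{3}
$$

We take $c_0$ so small that $C\varepsilon\le1/4$ in (2). For KRR the theorem gives $\mathcal E=(1+O(\sqrt\varepsilon))\mathcal R$, uniformly over all problems, including noiseless and misspecified ones.

Condition (1) always holds when $k/\lambda\le cn$ for a small absolute constant $c$. If $n\varepsilon(\mu)=O(\mu^{-s})$, it holds down to $\mu$ of order $(\log n/n)^{1/s}$.

**Corollary 2** *If $\mu$ satisfies (1), then $\mathcal E(k\mu,k)\le(1.69+C\sqrt\varepsilon)\,\mathcal E(\mu,1)$ for every $k\ge1$.*

Thus a learner with $k$ times more regularization, boosted $k$ times, is never much worse.

**Remark 3** *The logarithm in (1) is necessary. Take $x\in\{0,1\}$, $K(x,x')=xx'$, $y=x$, $\rho_X\{1\}=p=T/n$ and $\mu=e^{-T}/n$, with $T\ge2$. Then $\varepsilon\le1/T$, and the left-hand side of (1) is at most 2. However, $\mathcal R(\mu,1)\le pe^{-2T}$ and $\mathcal E(\mu,1)\ge p(1-p)^n$. So $\mathcal E/\mathcal R$ can be arbitrarily large while $\varepsilon$ is arbitrarily small.*

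### 2.2 Regression Functions in the RKHS

The next theorem concerns the whole boosting path, including the part where (1) fails. The symbol $\sim$ means that the ratio tends to one as $n\to\infty$.

**Theorem 4** *Fix $K$ and $\rho$ with $f_\rho\in\mathcal H_K$, $\|f_\rho\|_\rho>0$ and constant noise variance $\sigma^2>0$.*

*(a) If $t_n=o(n)$, then $\mathcal E(\lambda,k)\sim\mathcal R(\lambda,k)$ uniformly over all $\lambda,k$ with $k/\lambda\le t_n$.*

*(b) For every fixed $\lambda>0$, we have $\inf_k\mathcal E(\lambda,k)\sim\inf_k\mathcal R(\lambda,k)$ and*

$$
\limsup_{n\to\infty}\frac{\inf_k\mathcal E(\lambda,k)}{\inf_{\mu>0}\mathcal E(\mu,1)}\le1.69 .
$$

*(c) If $f_\rho$ is not a finite linear combination of eigenfunctions of $L$, then for every fixed $\lambda>0$,*

$$
\inf_k\mathcal E(\lambda,k)\sim\inf_{t>0}\Big\{\|e^{-tL}f_\rho\|_\rho^2+\frac{\sigma^2}n\mathrm{Tr}\big[(I-e^{-tL})^2\big]\Big\}. \tag{4}
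$$

The right-hand side of (4) does not contain $\lambda$. The choice of weak learner therefore does not affect even the leading constant, which accounts for the nearly constant rows in Table 1 of Lin et al. (2019).

### 2.3 The Price of Overcoming Saturation

We now allow $f_\rho\notin\mathcal H_K$ and use the regularity condition

$$
f_\rho=L^rh_\rho,\qquad\|h_\rho\|_\rho\le1. \tag{5}
$$

The value $r=1/2$ corresponds to $\mathcal H_K$. For $r\le1$, condition (5) gives $\mathcal B(1/n,1)\le n^{-2r}$. In the next theorem the parameter of the competing KRR may be arbitrarily small.

**Theorem 5** *There are absolute constants $C_1,C$ with the following property. Assume constant noise variance $\sigma^2>0$. Let $\mu>0$, $R=\mathcal E(\mu,1)$ and $\lambda\ge\max\{\mu,C_1/n\}$.*

*(a) For some $k$, we have $\mathcal E(\lambda,k)\le C\big(R+\mathcal B(1/n,1)\big)$.*

*(b) For $k=\lceil\lambda/\mu\rceil$ and $0<\delta<1$, with probability at least $1-\delta$,*

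$$
\|f^{(k)}_{D,\lambda}-f_\rho\|_\rho^2\le C\delta^{-2}\big(R+nR^2/\sigma^2\big).
$$

Under (5) with $r\le 1$ and $\sigma=1$, boosting thus attains the order $R+\min\{n^{-2r},nR^2\}$. We show that the additional term cannot be avoided.

For $q>1$ and $A\ge1$, let $\mathcal F(q,A)$ be the set of functions $\psi:[0,1]\to[-1,1]$ with $\psi(0)=1$ such that, for some $t>0$,

$$
|\psi(u)-\psi(u')|\le t|u-u'|,\qquad|\psi(u)|\le A(tu)^{-q}. \tag{6}
$$

The second inequality is the standard qualification condition, and $q>1$ means that the saturation of KRR is overcome. The class $\mathcal F(2,4)$ contains BKRR for all $\lambda>0$ and $k\ge2$, and also for $\lambda\ge1$ and $k=1$. It contains gradient flow, and gradient descent with a constant step size at most one.

**Theorem 6** *Let $q>1$, $A\ge1$ and $0<2r<\alpha<1$, and put $\beta=\max\{2r,2\alpha-1\}<\alpha$. There are $c,C>0$, depending only on these numbers, such that the following holds. For every sufficiently large $n$, there are a kernel on a finite set and a distribution with standard Gaussian noise, satisfying $|f_\rho|\le1$ and (5), for which*

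$$
\inf_{\mu>0}\mathcal E(\mu,1)\le Cn^{-\alpha},
$$

*while with probability at least $1-1/n$,*

$$
\inf_{\psi\in\mathcal F(q,A)}\|f_{D,\psi}-f_\rho\|_\rho^2\ge cn^{-\beta}.
$$

*The lower bound persists if the estimators are truncated to $[-1,1]$. Moreover, there is a single such kernel and distribution, on a countable set, for which both bounds hold for infinitely many $n$, with $c/\log n$ in place of $c$.*

The infimum over $\psi$ is taken after the sample is drawn, so the bound covers every stopping rule and every data-driven choice within the class. By Theorem 5, the exponent $\beta$ is exact. For example, KRR can have error $n^{-1/2}$ while all boosted estimators have error at least of order $n^{-0.01}$.

**Remark 7** *The kernels in Theorem 6 are built for the purpose, and we do not claim such a gap for commonly used kernels. Spectral cut-off is not Lipschitz and is not covered. Theorems 4 and 5 concern the best number of iterations and do not supply a rule for finding it.*

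## 3. Related Work

### 3.1 Boosting and Spectral Algorithms

Bühlmann and Yu (2003) computed the bias and variance of $L_2$-boosting at the design points. For random design, minimax rates of spectral algorithms are known (Caponnetto and De Vito, 2007; Blanchard and Mücke, 2018). They apply to BKRR with fixed $\lambda$, viewed as a spectral algorithm with parameter $\lambda/k$. Such results compare worst cases over a class. They do not compare two algorithms on the same problem.

### 3.2 Learning Curves

For KRR, Hsu et al. (2014) proved upper bounds in terms of the population bias and $\mathcal N_2$, under leverage and tail conditions. Zhang (2003) and Mourtada and Rosasco (2022) obtained upper bounds without logarithms by leave-one-out arguments, an idea that we use in Lemma 9 and Theorem 5(b).

The result closest to Theorem 1 is that of Li et al. (2024). They proved asymptotically exact learning curves for analytic spectral algorithms, assuming power-law eigenvalues, a uniform bound on sums of squared eigenfunctions, and a source condition. We borrow their use of contour integrals. Theorem 1 is non-asymptotic and needs none of these assumptions. Velikanov et al. (2024) conjectured that the curve $\mathcal R$ is universal for noisy observations and established it for two data models. Theorem 4 confirms this for KRR and BKRR with every bounded kernel, when $f_\rho\in\mathcal H_K$.

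Deterministic equivalents (Cheng and Montanari, 2024; Misiakiewicz and Saeed, 2024; and, for spectral filters, Cheng, 2026) also reach effective dimensions comparable to $n$, which Theorem 1 does not. They require further distributional assumptions on the features.

### 3.3 Risk Comparisons

Ali et al. (2019) showed that gradient flow is within a factor 1.69 of ridge regression in sample, and out of sample on average over a prior. The constant in Corollary 2 comes from their scalar inequality. Under Gaussian or sub-Gaussian design assumptions, Wu et al. (2025) proved that gradient descent dominates ridge regression, and Kim et al. (2026) proved that principal component regression dominates monotone filters. Kahalé (2026) compared a stochastic gradient method with ridge regression under moment conditions and a lower bound on the ridge parameter.

Theorems 5 and 6 determine what remains of dominance when nothing but boundedness is assumed of the design. Our construction uses private feature directions that absorb labels, a device familiar from benign overfitting (Haas et al., 2023).

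## 4. Operator Representations and Error Estimates

We write BKRR as a mixture of KRR estimators with complex parameters and then linearize each of them. Function spaces are complexified. Except in the proof of Theorem 6, $C$ denotes an absolute constant that may change from line to line.

### 4.1 BKRR as a Mixture of Ridge Estimators

With $\mu=\lambda/k$, we have $e^{-u/\mu}\le\psi_{\lambda,k}(u)\le(1+u/\mu)^{-1}$. Also $1-e^{-v}\le1.3\,v/(1+v)$ for $v\ge0$ (Ali et al., 2019). Hence

$$
\mathcal B(\lambda,k)\le\mathcal B(\mu,1),\qquad\mathcal V(\mu,1)\le\mathcal V(\lambda,k)\le1.69\,\mathcal V(\mu,1). \tag{7}
$$

For $\mu'\le\mu$, spectral calculus gives

$$
\mathcal B(\mu',1)\le\mathcal B(\mu,1)\le(\mu/\mu')^2\mathcal B(\mu',1),\qquad
\mathcal V(\mu,1)\le\mathcal V(\mu',1)\le(\mu/\mu')^2\mathcal V(\mu,1). \tag{8}
$$

Let $\mathbb S=\{z\ne0:|\arg z|\le3\pi/4\}$. Since $\cos(3\pi/8)>1/3$,

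$$
|u+z|\ge(u+|z|)/3\qquad(u\ge0,\ z\in\mathbb S). \tag{9}
$$

**Lemma 8** *Let $\mu=\lambda/k$. There is a complex measure $\omega$ on $\{z\in\mathbb S:|z|\ge\mu/2\}$ such that*

$$
g_{\lambda,k}(u)=\int\frac{\omega(dz)}{u+z}\quad(u\ge0),\qquad\int\frac{|z|}\mu\,|\omega|(dz)\le C .
$$

**Proof.** For $k=1$, take the point mass at $\lambda$. For $k\ge2$, let $\Gamma$ be the positively oriented boundary of $\{|\zeta|<\mu/2\}\cup\{|\arg\zeta|<\pi/4\}$. On the disc, $|\psi_{\lambda,k}(\zeta)|\le(1-\frac1{2k})^{-k}\le2$. On the sector,

$$
|\psi_{\lambda,k}(\zeta)|\le\Big(1+\frac{\mathrm{Re}\,\zeta}{2\mu}\Big)^{-2}\le\frac{8\mu^2}{|\zeta|^2}.
$$

Cauchy's formula at $0$ and at $u$ yields

$$
g_{\lambda,k}(u)=\frac1{2\pi i}\int_\Gamma\frac{\psi_{\lambda,k}(\zeta)}{\zeta(u-\zeta)}\,d\zeta .
$$

Substitute $z=-\zeta$ and note that $\int_\Gamma|\psi_{\lambda,k}||d\zeta|\le C\mu$. ∎

### 4.2 Bounding the Empirical Resolvent

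Fix $z\in\mathbb S$. In this subsection and the next, put

$$
\nu=|z|,\quad\varepsilon=\varepsilon(\nu),\quad\eta=\frac1{n\nu},\quad G=(L_D+z)^{-1},\quad G_0=(L+z)^{-1},\quad W=(L+\nu)^{-1/2}.
$$

For a random element $v$ of $\mathcal H_K$, write $[v]_K=(\mathbb E\|v\|_K^2)^{1/2}$, and define $[v]_\rho$ and $[v]_D$ likewise. Let $E_i$ integrate out $(x_i,y_i)$, and let $P_i=I-E_i$.

We say that $v$ has *degree at most $p$* if it is a sum of square integrable terms, each depending on at most $p$ observations. The Hoeffding decomposition (see Efron and Stein, 1981) then gives

$$
\sum_i[P_iv]_K^2\le p\,[v]_K^2. \tag{10}
$$

**Lemma 9** *If $v$ has degree at most $p$, then $[Gv]_\rho\le15(1+\eta)\sqrt{(p+1)/\nu}\;[v]_K$.*

**Proof.** Put $h=Gv$. By (9), $[h]_D\le2\nu^{-1/2}[v]_K$. Let

$$
G_i=\Big(L_D-\tfrac1nK_{x_i}\otimes K_{x_i}+z\Big)^{-1},\qquad h_i=G_iE_iv.
$$

Then $h-h_i=G_i\big(P_iv-\frac1nh(x_i)K_{x_i}\big)$ and $\|G_i\|\le3/\nu$. By (10),

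$$
\Big(\frac1n\sum_i[h-h_i]_K^2\Big)^{1/2}\le3\sqrt{p\eta/\nu}\,[v]_K+3\eta[h]_D .
$$

Since $h_i$ does not depend on the $i$-th observation, $[h_i]_\rho^2=\mathbb E|h_i(x_i)|^2$. Therefore

$$
[h]_\rho\le(\mathbb E|h(x_i)|^2)^{1/2}+2[h-h_i]_K .
$$

Taking the quadratic mean over $i$ gives $[h]_\rho\le(2+12\eta+6\sqrt{p\eta})\,\nu^{-1/2}[v]_K$, which implies the claim. ∎

The next proposition replaces $\nu^{-1/2}$ by the smaller operator $W$ and removes the factor $1+\eta$.

**Proposition 10** *There is an absolute $c>0$ such that, if $\varepsilon\log(2+\eta)\le c$, then $[Gv]_\rho\le7[Wv]_K$ for every $v$ of degree at most two.*

**Proof.** Let $A_p<\infty$ be the best constant in $[Gv]_\rho\le A_p[Wv]_K$ for degree at most $p$, and let $A_{-1}=0$. We derive two recursions, both valid when $\varepsilon(p+1)\le1/324$.

Let $v$ have degree at most $p$, and put $w=W^{-1}G_0v$. By (9), $[G_0v]_\rho\le[w]_K\le3[Wv]_K$. With $Y(x)=\frac1n(K_x\otimes K_x-L)W$, the resolvent identity reads

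$$
Gv=G_0v-G\sum_iY(x_i)w=G_0v-Gw^+-Gw^-,
$$

where $w^\pm$ are defined in Lemma 12 of Appendix A.

The centered self-adjoint operator $WY$ satisfies $\|WY\|\le\varepsilon$ and $n\,\mathbb E(WY)^2\preceq\varepsilon WLW\preceq\varepsilon I$. Lemma 12, applied to $WY$, gives

$$
[Ww^+]_K+[Ww^-]_K\le\Big(2\sqrt{\varepsilon(p+1)}+\varepsilon(p+1)\Big)[w]_K\le\tfrac12[Wv]_K .
$$

Since $w^++w^-$ has degree at most $p+1$, we obtain

$$
A_p\le3+\tfrac12A_{p+1}. \tag{11}
$$

Next, $n\|\mathbb EY^*Y\|\le1/n$ and $\|Y\|\le2\sqrt{\varepsilon/n}$. Lemma 12, now applied to $Y$, gives $[w^+]_K\le4\sqrt{(p+1)/n}\,[Wv]_K$. We bound $Gw^+$ by Lemma 9 and use that $w^-$ has degree at most $p-1$:

$$
A_p\le3+60(p+2)(1+\eta)^{3/2}+\tfrac12A_{p-1}.
$$

By induction, $A_p\le124(p+2)(1+\eta)^{3/2}$. Iterating (11) gives $A_2\le6+2^{2-p}A_p$. The last term is at most one for $p=\lceil C\log(2+\eta)\rceil$, and this $p$ is admissible if $c$ is small enough. ∎

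### 4.3 Linearizing the Ridge Estimator

Define

$$
f_{D,z}=G\,\frac1n\sum_iy_iK_{x_i},\qquad f_z=G_0Lf_\rho,\qquad e_z=f_\rho-f_z=z(L+z)^{-1}f_\rho .
$$

For a square integrable function $b(x,y)$, write $b_i=b(x_i,y_i)$ and $Tb=\frac1n\sum_ib_iK_{x_i}-\mathbb E[bK_x]$. Put $\mathcal M_\nu(x)=\frac1n\|(L+\nu)^{-1}K_x\|_\rho^2$. Then $\mathcal M_\nu\le\varepsilon$ almost surely, and independence and (9) give

$$
[G_0Tb]_\rho^2\le9\,\mathbb E\big[|b|^2\mathcal M_\nu\big]. \tag{12}
$$

**Proposition 11** *If $\varepsilon\log(2+\eta)$ is smaller than an absolute constant, then*

$$
[f_{D,z}-f_z-G_0T\xi]_\rho^2\le C\Big(\varepsilon\mathcal V(\nu,1)+\varepsilon^2\|e_z\|_\rho^2+\int|e_z|^2\mathcal M_\nu\,d\rho_X\Big).
$$

**Proof.** Let $a=\xi+e_z$. Since $\mathbb E[aK_x]=zf_z$, we have $f_{D,z}-f_z=GTa$. Put

$$
S^2=\mathbb E[|a|^2\mathcal M_\nu]=\mathcal V(\nu,1)+\int|e_z|^2\mathcal M_\nu\,d\rho_X .
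$$

We first correct for the influence of each observation on itself. Let $\ell(x)=\frac1n(G_0K_x)(x)$, so that $|\ell|\le3\varepsilon\le1/2$. Define

$$
b=\frac a{1+\ell},\qquad b_0=\frac{e_z}{1+\ell},\qquad h=G_0Lb_0,\qquad w_i=\frac1n(b_iG_0K_{x_i}-h).
$$

The $w_i$ are independent and centered, and $w=\sum_iw_i=G_0Tb$. By (12),

$$
[w]_\rho\le6S,\qquad[w-G_0Ta]_\rho\le18\varepsilon S. \tag{13}
$$

Using $w_i(x_i)=\ell(x_i)b_i-h(x_i)/n$ and $b+\ell b=a$, we find

$$
v:=(L_D+z)w-Ta=U+L(\ell b_0)-\tfrac1nL_Dh-\tfrac1nLw,
$$

where $U=\frac1n\sum_{i\ne j}(K_{x_i}\otimes K_{x_i}-L)w_j$. Thus $w-GTa=Gv$, and $v$ has degree at most two.

Each term of $U$ is centered in both of its observations, so terms with different unordered pairs are orthogonal. Hence

$$
[WU]_K^2\le2\,\mathbb E\big[|w_2(x_1)|^2\|WK_{x_1}\|_K^2\big]\le2n\varepsilon[w_2]_\rho^2=2\varepsilon[w]_\rho^2 .
$$

Next, $\|L(L+\nu)^{-1}\|\le\min\{1,n\varepsilon\}$. This gives $\|WLf\|_K^2\le\min\{1,n\varepsilon\}\|f\|_\rho^2$ for every $f\in L^2_{\rho_X}$, and also $\|h\|_\rho\le6n\varepsilon\|e_z\|_\rho$. It follows that

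$$
\|WL(\ell b_0)\|_K\le6\varepsilon\|e_z\|_\rho,\qquad
\tfrac1n[WLw]_K\le\sqrt\varepsilon\,[w]_\rho,
$$

$$
\tfrac1n[WL_Dh]_K\le\tfrac1n(1+\sqrt\varepsilon)\|h\|_\rho\le12\varepsilon\|e_z\|_\rho .
$$

Proposition 10 and (13) now yield $[GTa-G_0Ta]_\rho\le C(\sqrt\varepsilon S+\varepsilon\|e_z\|_\rho)$. Finally, $G_0Ta-G_0T\xi=G_0Te_z$ is bounded by (12). ∎

## 5. Proofs of Main Results

**Proof of Theorem 1.** Let $z\in\mathbb S$ with $|z|=\theta\mu$ and $\theta\ge1/2$. Then

$$
\varepsilon(|z|)\le2\varepsilon(\mu),\qquad\mathcal M_{|z|}\le4\mathcal M_\mu,\qquad\Big|\frac z{u+z}\Big|\le\frac{6\theta\mu}{u+\mu}.
$$

So (1), with $c_0$ small, makes Proposition 11 applicable at $z$. Also $\|e_z\|_\rho^2\le36\theta^2\mathcal B(\mu,1)$. Since $\mathcal M_\mu\le\varepsilon$, the bound of Proposition 11 is at most $C\theta^2\varepsilon\mathcal R(\mu,1)$.

If $f_\rho\in\mathcal H_K$, we use instead $|e_z(x)|\le6\theta\|\mu(L+\mu)^{-1}f_\rho\|_K$ and $\int\mathcal M_\mu\,d\rho_X=\mathcal N_2(\mu)/n$. The bound is then at most $\theta^2$ times (3).

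Integrate against the measure of Lemma 8. By Minkowski's inequality,

$$
\big[f^{(k)}_{D,\lambda}-f_\rho-\big(g_{\lambda,k}(L)T\xi-\psi_{\lambda,k}(L)f_\rho\big)\big]_\rho^2
$$

is bounded by the right-hand side of (2), and by (3) when $f_\rho\in\mathcal H_K$. The term in the inner parentheses has mean squared $\rho$-norm exactly $\mathcal R(\lambda,k)$. The triangle inequality finishes the proof. ∎

**Proof of Corollary 2.** By (2) and (7),

$$
\sqrt{\mathcal E(k\mu,k)}\le(1.3+C\sqrt\varepsilon)\sqrt{\mathcal R(\mu,1)},\qquad
\sqrt{\mathcal R(\mu,1)}\le(1+C\sqrt\varepsilon)\sqrt{\mathcal E(\mu,1)}.\qquad∎
$$

For constant noise variance, let

$$
\mathcal E_0(\lambda,k)=\frac{\sigma^2}n\,\mathbb E\,\mathrm{Tr}\big[LL_Dg_{\lambda,k}(L_D)^2\big]\le\mathcal E(\lambda,k)
$$

be the part of the error due to noise. It is non-decreasing in $k$ and non-increasing in $\lambda$. It is also the value of $\mathcal E$ when the outputs are $\xi$, so Theorem 1 applies to it with $\mathcal R=\mathcal V$.

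**Proof of Theorem 4.** Choose the representative of $f_\rho$ that is orthogonal to the null space of $L$ in $\mathcal H_K$. Then $\mathcal B(\mu,1)\le\mu\|f_\rho\|_K^2$, and dominated convergence gives

$$
\|\mu(L+\mu)^{-1}f_\rho\|_K\to0,\qquad\mathcal B(\mu,1)=o(\mu)\qquad(\mu\to0). \tag{14}
$$

(a) For $\mu=\lambda/k\ge1/t_n$, we have $\varepsilon\le1/(n\mu)\le t_n/n\to0$. Fix $\mu_0>0$. If $\mu\ge\mu_0$, then $\mathcal R(\lambda,k)\ge e^{-2/\mu_0}\mathcal R(\mu,1)$, and (2) suffices. If $\mu<\mu_0$, then

$$
\mathcal R(\lambda,k)\ge\frac{\sigma^2\mathcal N_2(\mu)}n\ge\frac{\sigma^2\mathcal N_2(\mu_0)}n,\qquad
\varepsilon^2\mathcal B(\mu,1)\le\frac{\varepsilon\|f_\rho\|_K^2}n .
$$

So the ratio of (3) to $\mathcal R(\lambda,k)$ is at most $C\sigma^{-2}\|\mu_0(L+\mu_0)^{-1}f_\rho\|_K^2+o(1)$. Let $n\to\infty$ and then $\mu_0\to0$.

(b) By (14), we can choose $t_n\to\infty$ with $t_n=o(n)$ and $\mathcal B(1/t_n,1)=o(1/n)$. Let $k_n=\lceil\lambda t_n\rceil$. Since $n\mathcal V(\lambda,k_n)$ stays away from zero, part (a) and Theorem 1 give

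$$
\mathcal E(\lambda,k_n)\sim\mathcal R(\lambda,k_n)\sim\mathcal V(\lambda,k_n)\sim\mathcal E_0(\lambda,k_n).
$$

For $k\ge k_n$, we have $\mathcal E(\lambda,k)\ge\mathcal E_0(\lambda,k_n)$ and $\mathcal R(\lambda,k)\ge\mathcal V(\lambda,k_n)$. Both infima may therefore be restricted to $k\le k_n$ at the cost of a factor $1+o(1)$. Part (a) then proves the first claim. The same argument, cutting at $\mu=1/t_n$, gives $\inf_\mu\mathcal E(\mu,1)\sim\inf_\mu\mathcal R(\mu,1)$.

Choose $\mu_n$ with $\mathcal R(\mu_n,1)\sim\inf_\mu\mathcal R(\mu,1)$. This infimum tends to zero and $\|f_\rho\|_\rho>0$, so $\mu_n\to0$. For $k=\lceil\lambda/\mu_n\rceil$, inequalities (7) and (8) give $\mathcal R(\lambda,k)\le(1.69+o(1))\mathcal R(\mu_n,1)$.

(c) Denote the two terms in (4) by $\mathcal B_\infty(t)$ and $\mathcal V_\infty(t)$. As in (b), asymptotic minimizers in $k$ and in $t$ tend to infinity. Fix $0<\delta<1$. With $t=k/\lambda$, separating the cases $u\le\delta\lambda$ and $u>\delta\lambda$ gives

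$$
e^{-tu}\le\psi_{\lambda,k}(u)\le\max\{e^{-(1-\delta)tu},(1+\delta)^{-k}\}.
$$

For large $k$, it follows that $1-\psi_{\lambda,k}(u)\ge(1-\delta)(1-e^{-tu})$. Hence $\mathcal R(\lambda,k)\ge(1-\delta)^2(\mathcal B_\infty+\mathcal V_\infty)(t)$.

Conversely, $f_\rho$ has components at arbitrarily small eigenvalues, so $\mathcal B_\infty$ decays more slowly than every exponential. For large $s$ and $k=\lceil\lambda s/(1-\delta)\rceil$, we thus have

$$
\mathcal B(\lambda,k)\le(1+\delta)\mathcal B_\infty(s),\qquad
\mathcal V(\lambda,k)\le\Big(\frac k{\lambda s}\Big)^2\mathcal V_\infty(s).
$$

Let $\delta\to0$ and use (b). ∎

**Proof of Theorem 5.** (a) Choose $C_1\ge1$ so that (1) holds for all parameters at least $C_1/(2n)$. Let $\mu_1=\max\{\mu,C_1/n\}$ and $k=\lceil\lambda/\mu_1\rceil$. Then $\mu_1/2\le\lambda/k\le\mu_1$, so (2), (7) and (8) give $\mathcal E(\lambda,k)\le C\mathcal R(\mu_1,1)$.

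If $\mu_1=\mu$, then $\mathcal R(\mu_1,1)\le4R$ by (2). Otherwise $\mathcal B(\mu_1,1)\le C_1^2\mathcal B(1/n,1)$, and

$$
\mathcal V(\mu_1,1)\le4\mathcal E_0(\mu_1,1)\le4\mathcal E_0(\mu,1)\le4R.
$$

(b) Let $\mathbb K=(K(x_i,x_j))_{i,j}$ and $\mathbf f=(f_\rho(x_i))_i$. Define the weights, the noise-free residuals and the bias of KRR by

$$
\mathbf w(x)=(\mathbb K+n\mu)^{-1}(K(x_i,x))_i,\qquad
\mathbf b=n\mu(\mathbb K+n\mu)^{-1}\mathbf f,\qquad
e(x)=\mathbf w(x)^T\mathbf f-f_\rho(x).
$$

With $\Omega=\int\|\mathbf w(x)\|^2d\rho_X$, we have $R=\mathbb E\|e\|_\rho^2+\sigma^2\mathbb E\Omega$.

Write $(u+\mu)g_{\lambda,k}(u)=1+\chi(u)\mu/(u+\mu)$. With $v=u/\mu$, this means

$$
\chi(u)=\frac{1+v}v\big(1-(1+v)\psi_{\lambda,k}(u)\big).
$$

Our choice of $k$ gives $\max\{0,1-2v\}\le\psi_{\lambda,k}(u)\le(1+v)^{-1}$. So both $\chi(u)$ and $(u+\mu)g_{\lambda,k}(u)$ lie in $[0,3]$. Consequently

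$$
f^{(k)}_{D,\lambda}(x)-f_\rho(x)=e(x)+\mathbf w(x)^T\chi(\mathbb K/n)\mathbf b+\zeta(x), \tag{15}
$$

where the noise term satisfies $\mathbb E\|\zeta\|_\rho^2\le9R$. The middle term has squared $\rho$-norm at most $9\Omega\|\mathbf b\|^2$.

To bound $\mathbf b$, add an independent input $x_0$. Let $\mathbb K'$ and $\mathbf f'$ be the enlarged matrix and vector, and let $\mathbf b'=n\mu(\mathbb K'+n\mu)^{-1}\mathbf f'$. Put $\mathbf a=(1,-\mathbf w(x_0))$ and $s=\mathbf a^T(\mathbb K'+n\mu)\mathbf a$. Block inversion gives

$$
b_0'=-\frac{n\mu}s\,e(x_0),\qquad(b_i')_{i\ge1}=\mathbf b-b_0'\,\mathbf w(x_0).
$$

Since $s\ge n\mu(1+\|\mathbf w(x_0)\|^2)$, we get $|b_0'|\le|e(x_0)|$ and $\|\mathbf b\|\le\|\mathbf b'\|+|e(x_0)|/2$. By exchangeability, $\mathbb E\|\mathbf b'\|^2\le(n+1)R$. Hence $\mathbb E\|\mathbf b\|^2\le5nR$.

The claim follows from (15) and Markov's inequality, applied to $\|e+\zeta\|_\rho^2$, $\Omega$ and $\|\mathbf b\|^2$. ∎

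**Proof of Theorem 6.** We build groups of inputs whose labels are absorbed by private features, so that predictions there are extrapolated from three other points. The three biases cancel for KRR. A filter that decays faster than $1/u$ cannot reproduce this cancellation at all scales.

In this proof, constants may depend on $q,A,r,\alpha$, and $n$ is large.

*Step 1: The construction.* Take $m$ and $c_1$ from Lemma 13 of Appendix A. Set

$$
R=n^{-\alpha},\quad Q=n^{-\beta},\quad\mu=\frac R{nQ},\quad\mu_1=\mu\sqrt{R/Q},\quad t_0=2^mn,\quad t_1=\frac{4A}{\mu_1}.
$$

Then

$$
R\le Q\le\min\{n^{-2r},nR^2\},\qquad n^2Q\mu_1\ge n^{(1-\alpha)/2}. \tag{16}
$$

Let $\mathcal U$ be the set of numbers $2^{-j}/n$, $j\ge0$, that exceed $1/(4t_1)$. Its cardinality is $J=O(\log n)$. Put $p=1/((4J+2)\log n)$. Let $\gamma,\tau_0$ be small constants, and let $\tau_0/\sqrt{\log n}\le\tau\le\tau_0$.

The kernel is the inner product of feature vectors, and features in different blocks are orthogonal. There are three types of blocks.

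* **Type I.** One point of mass $p$, whose feature has squared norm $1/(4t_0p)$. There $f_\rho=\tau\sqrt{Q/p}$.
* **Type II.** A set of $N=\lceil nQ\rceil$ points of mass $p/N$ each, with orthogonal features of squared norm $\mu_1N/p$. There $f_\rho=0$.
* **Type III.** One block for each $\nu\in\mathcal U$, built from orthonormal vectors $e_1,e_2,e_3,s_1,\dots,s_{2^n}$. It has three *anchors* of mass $p$ each, with features $\sqrt{2^{j-1}\nu/p}\;e_j$. It also has a *cloud* of $2^n$ equally likely points of total mass $p$, with features $v+s_l/2$.

In a block of type III, $f_\rho$ is the inner product of the feature with a vector $\theta$, where

$$
\theta=\tau\sqrt{nQ}\,(e_1+e_2+e_3),\qquad
v=\frac\gamma{\sqrt{np}}\big(\kappa(e_1-e_2)-(e_2-e_3)\big),\qquad
\kappa=\frac{2(\mu+\nu)}{\mu+4\nu}\in\Big[\frac12,2\Big].
$$

The remaining mass $1-1/\log n$ is placed at a point with zero feature and $f_\rho=0$. For large $n$, we have $K(x,x)\le1$ and $|f_\rho|\le1/2$. Also $f_\rho$ vanishes on the clouds, since $\langle v,\theta\rangle=0$.

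By Jensen's inequality, a block of type III contributes to $\|L^{-r}f_\rho\|_\rho^2$ the amount

$$
\langle\theta,L^{1-2r}\theta\rangle\le\|\theta\|^2\Big(\frac{\langle\theta,L\theta\rangle}{\|\theta\|^2}\Big)^{1-2r}\le7\tau^2nQ\,\nu^{1-2r}.
$$

The block of type I contributes $\tau^2Q(4t_0)^{2r}$. The total is at most $C\tau^2Qn^{2r}\le C\tau^2$. We fix $\tau_0$ so that this is at most $\tau^2/\tau_0^2$, which gives (5).

Let $\Lambda=\mathrm{diag}(\nu,2\nu,4\nu)$, $\Delta=\gamma\tau\sqrt{Q/p}$ and $d(u)=\psi(u)-\psi(2u)$. Then

$$
\|v\|^2\le\frac{14\gamma^2}{np},\qquad\|v\|\|\theta\|\le7\Delta,\qquad
\langle v,\psi(\Lambda)\theta\rangle=\Delta\big(\kappa d(\nu)-d(2\nu)\big). \tag{17}
$$

By the choice of $\kappa$, the last expression is zero for $\psi(u)=\mu/(\mu+u)$.

*Step 2: A typical sample.* Put $\delta=n^{-1/2}\log^2n$. Let $\mathcal G$ be the event that:

* the count of each anchor is within a factor $1\pm\delta$ of its mean;
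* the counts of each cloud, and of each point of type I or II, are within a factor 2 of their means;
* no cloud point is drawn twice.

Chernoff's inequality and a union bound give $\mathbb P(\mathcal G^c)\le n^{-10}$.

Every spectral estimator acts separately on each block. At a point of type I or II it equals $(1-\psi(\hat u))\bar y$. Here $\bar y$ is the average label at that point, and on $\mathcal G$ the empirical eigenvalue $\hat u$ is within a factor 2 of $1/(4t_0)$ or $\mu_1$, respectively.

In a block of type III, let $n_c$ be the cloud count and $\hat\Lambda$ the contribution of the anchors to $L_D$. On $\mathcal G$, the diagonal entries of $\hat\Lambda$ are within a factor $1\pm\delta$ of those of $\Lambda$, and $n_c\|v\|^2\le28\gamma^2\le1$.

*Step 3: KRR with parameter $\mu$.* We always have $\|f^{(1)}_{D,\mu}\|_K^2\le(n\mu)^{-1}\sum_iy_i^2$. Given the inputs, the expected squared error at any point is therefore at most $Cn^2$. So the event $\mathcal G^c$ and the sampled cloud points contribute $o(R)$.

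On $\mathcal G$, type I contributes at most $CQ(t_0\mu)^2+2/n\le CR$. Type II contributes at most $C(N/n)(\mu_1/\mu)^2\le CR$.

In a block of type III, minimize the KRR objective first over the coordinates $s_l$. What remains is a ridge problem in $\mathrm{span}(e_1,e_2,e_3)$, in which each cloud observation has weight $\vartheta=4n\mu/(1+4n\mu)$. Put

$$
H=\hat\Lambda+\mu+\frac{\vartheta n_c}n\,v\otimes v\succeq\frac{\nu+\mu}2\,I .
$$

Given the inputs, the solution $\hat\theta$ has mean $\theta-\mu H^{-1}\theta$ and covariance

$$
\frac1nH^{-1}\Big(\hat\Lambda+\frac{\vartheta^2n_c}n\,v\otimes v\Big)H^{-1}.
$$

The error on the anchors and the unsampled cloud points is at most $4\nu\|\hat\theta-\theta\|^2+p\langle v,\hat\theta-\theta\rangle^2$. By the Sherman–Morrison formula and the cancellation in (17),

$$
|\langle v,\mu H^{-1}\theta\rangle|\le|\langle v,\mu(\hat\Lambda+\mu)^{-1}\theta\rangle|\le7\delta\Delta .
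$$

Since $4\nu+p\|v\|^2\le C/n$, the block contributes at most

$$
C\Big(\frac{nQ\,\nu\mu^2}{(\nu+\mu)^2}+\delta^2Q+\frac\nu{n^2(\nu+\mu)^2}+\frac1n\Big).
$$

Over the dyadic set $\mathcal U$, we have $\sum_\nu\nu/(\nu+\mu)^2\le C/\mu$. By (16), the total is at most

$$
C\Big(nQ\mu+J\delta^2Q+\frac1{n^2\mu}+\frac Jn\Big)\le CR .
$$

Thus $\mathcal E(\mu,1)\le CR$.

*Step 4: Filters in $\mathcal F(q,A)$.* Work on $\mathcal G$, and let $\psi$ satisfy (6). We distinguish three ranges of $t$. The noise events used below do not depend on $\psi$, and each fails with probability $O(n^{-2})$.

Suppose $t\le t_0$. At the point of type I, $|1-\psi(\hat u)|\le1/2$. We may assume $|\bar y-f_\rho|\le\log n/\sqrt{np}$, which is at most $f_\rho/2$. The error at this point is then at least $f_\rho/4$, and it contributes at least $\tau^2Q/16$.

Suppose $t\ge t_1$. At all points of type II, $|\psi(\hat u)|\le A(2A)^{-q}\le1/2$. A standard Gaussian variable exceeds $1/2$ in modulus with probability above $0.6$. So we may assume that $|\bar y|\ge\frac12(2np/N)^{-1/2}$ at half of these points. They contribute at least $N/(64n)\ge Q/64$.

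Suppose $t_0<t<t_1$. There is $u_0\in\mathcal U$ with $1/4<tu_0\le1/2$, and $2^{m+1}u_0\le1/n$. Lemma 13 and (17) give $\nu\in\mathcal U$ with

$$
t\nu\le2^m,\qquad|\langle v,\psi(\Lambda)\theta\rangle|\ge c_1\Delta. \tag{18}
$$

In this block, let $\bar s=n_c^{-1/2}\sum s_l$, summed over the sampled cloud points, and let $w=\sqrt{n_c}\,v+\bar s/2$. The space $V=\mathrm{span}(e_1,e_2,e_3,\bar s)$ is invariant under $L_D$, which acts on it as $M=\hat\Lambda+\frac1nw\otimes w$. At every unsampled cloud point, the estimator therefore equals

$$
-\langle v,\psi(M)\theta\rangle+n^{-1/2}\langle v,g(M)M^{1/2}Z\rangle, \tag{19}
$$

where $Z$ is standard Gaussian in $V$ given the inputs and does not depend on $\psi$.

We may assume $\|Z\|\le\log n$ in all blocks. Since $ug(u)^2\le2t$, the second term of (19) is at most $\|v\|\sqrt{2t_1/n}\,\log n$ in modulus. By (16), this is $o(\Delta)$.

For the first term, let $O$ be the plane rotation of $V$ that takes $w/\|w\|$ to $\bar s$. Then $\|O-I\|\le2\sqrt{n_c}\|v\|\le11\gamma$. With $M'=\Lambda+\frac1n\|w\|^2\,\bar s\otimes\bar s$, we obtain

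$$
\|OMO^T-M'\|\le C(\gamma+\delta)\nu,\qquad\|\psi(M)-\psi(OMO^T)\|\le22\gamma .
$$

A $t$-Lipschitz function is $t$-Lipschitz on symmetric matrices in the Hilbert–Schmidt norm, as one sees by expanding in the two eigenbases. Since $\dim V=4$ and $t\nu\le2^m$, it follows that $\|\psi(M)-\psi(M')\|\le C(\gamma+\delta)$, with $C$ independent of $\gamma$.

Moreover, $\psi(M')\theta=\psi(\Lambda)\theta$. For a small enough $\gamma$, (17) and (18) show that (19) has modulus at least $c_1\Delta/2$. The unsampled cloud points have mass at least $p/2$, and $f_\rho$ vanishes there. They contribute at least $c_1^2\gamma^2\tau^2Q/8$.

In all three ranges the squared error is at least $c\tau^2Q$. Each bound came from a pointwise lower bound of size $o(1)$, and $|f_\rho|\le1/2$. Truncation to $[-1,1]$ therefore preserves it. Taking $\tau=\tau_0$ proves the assertions for a given $n$.

*Step 5: A single problem.* Choose a rapidly increasing sequence $n_i$ with $\sum_i1/\log n_i\le1$ and $\sum_{j>i}1/\log n_j\le n_i^{-10}$. Take the orthogonal union of the blocks built for each $n_i$, with $\tau^2=\tau_0^2/\log n_i$. Put the remaining mass at a point with zero feature and $f_\rho=0$. Then (5) holds, and at $n=n_i$ Steps 2–4 apply to the $i$-th family of blocks.

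It remains to bound the error of KRR on the other families. The later ones have mass at most $n^{-10}$ and contribute $O(n^{-8})$. The earlier ones form a finite set, fixed before $n_i$ is chosen. Outside an event of exponentially small probability, $\|\cdot\|_\rho^2\le2\|\cdot\|_D^2$ on that set. The in-sample squared bias and variance there are $O(\mu)$ and $O(1/n)$. Since $\mu\le1/n$, their contribution is below $n^{-\alpha}$ once $n_i$ is large enough. ∎

## Appendix A. Auxiliary Lemmas

The first lemma adapts the splitting of an operator into parts that raise and lower the degree, which is standard in quantum probability (Meyer, 1993).

**Lemma 12** *Let $Y(x)$ be operators on $\mathcal H_K$ with $\mathbb EY=0$, $\|Y\|\le b$ almost surely, $n\|\mathbb EY^*Y\|\le s_1^2$ and $n\|\mathbb EYY^*\|\le s_2^2$. Let $w$ have degree at most $p$, and put*

$$
w^+=\sum_iP_i\big(Y(x_i)w\big),\qquad w^-=\sum_iE_i\big(Y(x_i)w\big).
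$$

*Then $w^\pm$ has degree at most $p\pm1$, with $w^-=0$ if $p=0$, and*

$$
[w^+]_K\le\sqrt{p+1}\,(s_1+b\sqrt p)\,[w]_K,\qquad[w^-]_K\le s_2\sqrt p\,[w]_K .
$$

**Proof.** Write $Y_i=Y(x_i)$. Multiplication by $Y_i$ adds at most one observation to each term of $w$. The map $E_iY_i$ annihilates the terms that do not involve the $i$-th observation, and removes that observation from the others. This proves the statement on degrees.

By the Cauchy–Schwarz inequality and (10),

$$
[w^+]_K^2=\sum_i\mathbb E\langle Y_iw,P_iw^+\rangle_K\le\Big(\sum_i[Y_iw]_K^2\Big)^{1/2}\sqrt{p+1}\,[w^+]_K .
$$

Split $Y_iw=Y_iE_iw+Y_iP_iw$. Independence gives $\sum_i[Y_iE_iw]_K^2\le s_1^2[w]_K^2$, and (10) gives $\sum_i[Y_iP_iw]_K^2\le b^2p[w]_K^2$. This proves the first bound. For the second, $E_iY_iw=E_iY_iP_iw$, so

$$
[w^-]_K^2=\sum_i\mathbb E\langle P_iw,Y_i^*E_iw^-\rangle_K\le\sqrt p\,[w]_K\;s_2[w^-]_K .\qquad∎
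$$

**Lemma 13** *For $q>1$ and $A\ge1$, there are $m\in\mathbb N$ and $c_1>0$ with the following property. Let $\psi\in\mathcal F(q,A)$ satisfy (6), and let $d(u)=\psi(u)-\psi(2u)$. If $1/4<tu_0\le1/2$ and $2^{m+1}u_0\le1$, then some $\nu\in\{u_0,2u_0,\dots,2^{m-1}u_0\}$ satisfies*

$$
\tfrac12|d(\nu)|-|d(2\nu)|\ge c_1 .
$$

**Proof.** Choose $m$ with $A4^q2^{m(1-q)}\le1/32$, and put $a_j=2^j|d(2^ju_0)|$. By (6), we have $a_m\le1/16$, $\psi(u_0)\ge1/2$ and $|\psi(2^mu_0)|\le1/4$. Telescoping gives $\sum_{j<m}2^{-j}a_j\ge1/4$, so $\max_{j<m}a_j\ge1/8$. Hence $a_j-a_{j+1}\ge1/(16m)$ for some $j<m$. Take $\nu=2^ju_0$ and $c_1=2^{-m-4}/m$. ∎

## References

A. Ali, J. Z. Kolter, and R. J. Tibshirani. A continuous-time view of early stopping for least squares regression. In *AISTATS*, 2019.

G. Blanchard and N. Mücke. Optimal rates for regularization of statistical inverse learning problems. *Found. Comput. Math.*, 18:971–1013, 2018.

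P. Bühlmann and B. Yu. Boosting with the $L_2$ loss: regression and classification. *J. Amer. Statist. Assoc.*, 98:324–339, 2003.

A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.*, 7:331–368, 2007.

C. Cheng. Dimension-free spectral laws and the risk of spectral filters. arXiv:2611.21254, 2026.

C. Cheng and A. Montanari. Dimension free ridge regression. *Ann. Statist.*, 52, 2024.

B. Efron and C. Stein. The jackknife estimate of variance. *Ann. Statist.*, 9:586–596, 1981.

M. Haas, D. Holzmüller, U. von Luxburg, and I. Steinwart. Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. In *NeurIPS*, 2023.

D. Hsu, S. M. Kakade, and T. Zhang. Random design analysis of ridge regression. *Found. Comput. Math.*, 14:569–600, 2014.

N. Kahalé. Stochastic gradient descent with initial regularization. arXiv:2608.22953, 2026.

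J. Kim, H. Fu, P. Bartlett, J. D. Lee, and J. Wu. Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440, 2026.

Y. Li, H. Zhang, and Q. Lin. On the saturation effect of kernel ridge regression. In *ICLR*, 2023.

Y. Li, W. Gan, Z. Shi, and Q. Lin. Generalization error curves for analytic spectral algorithms under power-law decay. arXiv:2401.01599, 2024.

S.-B. Lin, Y. Lei, and D.-X. Zhou. Boosted kernel ridge regression: optimal learning rates and early stopping. *J. Mach. Learn. Res.*, 20:1–36, 2019.

P.-A. Meyer. *Quantum Probability for Probabilists*. Lecture Notes in Mathematics 1538, Springer, 1993.

T. Misiakiewicz and B. Saeed. A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938, 2024.

J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. *C. R. Math.*, 360:1055–1063, 2022.

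M. Velikanov, M. Panov, and D. Yarotsky. Generalization error of spectral algorithms. In *ICLR*, 2024.

J. Wu, P. L. Bartlett, S. M. Kakade, J. D. Lee, and B. Yu. Risk comparisons in linear regression: implicit regularization dominates explicit regularization. arXiv preprint, 2025.

T. Zhang. Leave-one-out bounds for kernel methods. *Neural Comput.*, 15:1397–1437, 2003.
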